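# The Communication Cost of Multi-Object Detection in Random Sensor Networks with Limited Range Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many broadcasts a sensor network needs to find an unknown number of objects while controlling the false discovery rate (FDR) of the reported objects. The sensors form a Poisson field with unpublished positions. Each follows one of two known distributions, according to whether an object is in range. Protocols may be interactive, and silence is free. We first prove that every protocol can be simulated exactly, for all object configurations at once, by one in which sensors speak in the order of their domain transformed $p$ values, starting from both ends. The simulation needs $1+\epsilon$ times the sensor density and at most $2+2/\epsilon$ times the expected number of broadcasts from sensors out of range. We then treat sparse, separated objects that are centrally detectable with some margin. For arbitrary sensing distributions, a one-dimensional stopping problem determines the minimum cost, up to constant factors, a stated slack in density and error levels, and an additive term proportional to the number of sensors in range. For Gaussian observations with vanishing error levels, under two growth conditions, we find the exact leading constant up to the same additive term. In particular, weak Gaussian sensors operating near the centralized detection limit need far more broadcasts than there are sensors in range.

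## 1 Introduction

In a large sensor network (SNET) that watches for rare objects, almost all of the field is empty. Energy is saved if the sensors there stay silent. Yet an object that is faint at every nearby sensor can be found only by pooling measurements, and a sensor cannot tell by itself whether its measurement is worth pooling.

Ermis and Saligrama [8, 9] posed the problem of minimizing the miss rate under constraints on FDR and communication. They pointed out that the value of collaboration among limited range sensors was not understood. Their method attaches a hypothesis to each sensor, transforms each observation into a $p$ value, and runs a distributed version of the Benjamini–Hochberg (BH) procedure [3]. Its cost scales with the number $m_1$ of sensors in range of an object, rather than with the network size $m$. It does not pool the evidence of neighbors, and it leaves open the step from sensors to objects. Later work on FDR control in networks [15, 17] also tests each $p$ value as a separate hypothesis.

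In this paper we study the tradeoff between pooling and communication for objects, over all interactive protocols. We use the ideal sensing model of [8], with known distributions and Poisson sensor positions that are not known in advance. There are three results.

- **Structure (Theorem 3.2).** Any protocol can be simulated exactly by a *peeling protocol*, in which the sensors at each location speak in order of $\min\{p,1-p\}$. The price is a factor $1+\epsilon$ in density and a factor $2+2/\epsilon$ in broadcasts from empty regions. This holds for every pair of distributions, every geometry and every inference task.
- **Cost for arbitrary distributions (Theorem 4.2).** For sparse, separated objects that are centrally detectable with some margin, the minimum cost is of order $mv$, up to a term of order $m_1$ and some slack in density and error levels. Here $v$ is the value of a stopping problem for a single sensing disc. The upper bound controls the FDR in finite samples and does not use the number of objects.
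- **Exact constant (Theorem 5.1).** For a Gaussian mean shift with vanishing error levels and two growth conditions, the minimum cost above the centralized limit is $(1+o(1))mt_*+O(m_1)$ for an explicit $t_*$. The lower bound holds even for a designed deployment with public positions.

The closest earlier work concerns a single global hypothesis. Rago, Willett and Bar-Shalom [16] showed that a censoring sensor should withhold one interval of likelihood ratios. Tay, Tsitsiklis and Win [19] found the optimal error exponents of censoring networks. Blum and Sadler [5] introduced ordered transmissions, developed further in [6, 11], and Poisson deployments appear in [6, 18]. To our knowledge, ordering has not previously been shown to simulate arbitrary interactive protocols. Centralized detection of clusters is treated in [1, 20]. Adaptive sensing [7, 10] also discards empty regions in stages, but there every measurement is paid for. Here a sensor sees its measurement for free, so its silence carries information.

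We borrow three tools. Thinning and added noise are the standard way to degrade a Poisson channel [12]. Our reporting rule is a variant of the independent set BH procedure of Nguyen and Fithian [14]. The product form of a broadcast transcript is standard in communication complexity [2].

Section 2 gives the model and a reduction used in all the lower bounds. Section 3 proves the simulation theorem. Section 4 presents the distributed algorithm and the general cost bounds. Section 5 treats Gaussian observations, with proofs in the appendix.

## 2 Setup

### 2.1 Mathematical Modeling

**Sensing Model:** The field is a flat square torus of area $n$. We choose units so that a disc of radius $r$, the sensing range, has area one. A *configuration* is a finite set of object locations, and the *footprint* of an object at $\theta$ is the disc $B(\theta,r)$. Let $\mathcal S_1$ be the union of the footprints and $\mathcal S_0$ its complement.

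Sensor positions form a Poisson process of density $a$, and we write $m=an$. Given the positions, the observations are independent, with law $G_i$ on $\mathcal S_i$. The laws $G_0$ and $G_1\ll G_0$ are known and may be multi-dimensional.

**Domain Transformation:** Let $\ell=dG_1/dG_0$. As in [8, 9], a sensor that observes $Y$ computes
$$p=G_0\{\ell>\ell(Y)\}+U\,G_0\{\ell=\ell(Y)\},$$
with $U$ an independent uniform variable. Under $G_0$, $p$ is uniform. Under $G_1$, it has a nonincreasing density $f$, with distribution function $F$.

Since $f(p)=\ell(Y)$, the value $p$ is sufficient, and $Y$ can be regenerated from $p$ and a private coin. We therefore identify a sensor with a triple $(x,p,\xi)$, where $x$ is its position and $\xi\in[0,1]$ is its coin. The triples form a Poisson process with intensity $a$ over $\mathcal S_0$ and $af(p)$ over $\mathcal S_1$.

**Communication Model:** A protocol has a public random seed and any finite number $T$ of rounds. In round $j$, the seed and the earlier broadcasts determine a measurable set $C_j$ of triples, the *call*. Every sensor in $C_j$ that has not yet spoken broadcasts its triple. We may take the calls to be disjoint. The *transcript* consists of the seed and the broadcasts, and the output is a function of it.

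This covers every scheme in which the sensors run a common program. Messages may have any length, and a second message from a sensor would be predictable from its first.

We use the marking and superposition theorems for Poisson processes [13]. We also use the following fact, obtained by induction from independence on disjoint sets.

**(P)** *Given the past, the sensors outside the earlier calls form a Poisson process with the original intensity. Hence the expected number of broadcasts from $B\subset\mathcal S_0$ is $a$ times the expected volume of the calls over $B$.*

### 2.2 Formulation and Objective

The output is a set of $R$ points, called *reports*. Let $S$ be the size of a largest matching between reports and objects in which matched pairs are within distance $5r$. The number of false reports is $V=R-S$, so duplicates count as false. With $k$ objects present,
$$FDR=E\{V/\max(R,1)\},\qquad \text{miss rate}=E\{1-S/k\}.$$

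A configuration is *separated* if its objects are more than $10r$ apart. Fix $k\ge1$ and $\gamma,\beta\in(0,1)$, and put $m_1=ak$. A protocol is *reliable* if

- $FDR\le\gamma$ for every configuration, and
- the miss rate is at most $\beta$ for every separated configuration of $k$ objects.

Its *cost* is the supremum of the expected number of broadcasts over configurations of at most $k$ objects. Our objective is to find $N^*$, the infimum of the cost over reliable protocols. We set $N^*=\infty$ if there are none.

Throughout we assume $n\ge200k$ and write $n'=n-100k$. The lower bounds come from adding one object at random. Draw $(\theta_1,\dots,\theta_k)$ uniformly from the separated $k$-tuples, and put $\theta=\theta_k$ and $\Theta'=\{\theta_1,\dots,\theta_{k-1}\}$. Let $P_0$ be the joint law of these points and the data when the true configuration is $\Theta'$. Let $P_1$ be the joint law when it is $\Theta'\cup\{\theta\}$.

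**Lemma 2.1** *Under $P_0$, given $\Theta'$ and all the data, $\theta$ has density at most $1/n'$. For a reliable protocol, the event $\mathcal E=\{R\le2k\text{ and some report is within }5r\text{ of }\theta\}$ satisfies*
$$P_0(\mathcal E)\le 50k/n',\qquad P_1(\mathcal E^c)\le\beta+2\gamma .$$

Proof: Given $\Theta'$, the point $\theta$ is uniform on a set of area at least $n'$, and under $P_0$ it is independent of the data. At most $2k$ discs of radius $5r$ cover area at most $50k$, which gives the first bound.

Under $P_1$, $R>2k$ forces $V/R>1/2$, so this event has probability at most $2\gamma$. By exchangeability, the probability that no report is within $5r$ of $\theta$ is at most the average miss rate. ∎

## 3 Peeling Protocols and Domain Transformation

A general protocol may call any set of $p$ values at any location, depending on everything it has heard. We show that one threshold per location is enough.

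**Definition 3.1** *In a peeling protocol, the sensors that have spoken by the end of round $j$ are those with $\min\{p,1-p\}\le\tau_j(x)$. Here $0=\tau_0\le\tau_1\le\dots\le 1/2$, and the function $\tau_j$ is determined by the seed and the earlier rounds.*

The next theorem is a comparison of experiments in the sense of Blackwell [4]. In it, the field may be any standard Borel space with a finite measure $dx$.

**Theorem 3.2** *Let $\epsilon>0$. For every protocol $\Pi$ at density $a$ there is a peeling protocol $\Pi'$ at density $(1+\epsilon)a$, with the same number of rounds, such that for every measurable $\mathcal S_1$:*

**a)** *$\Pi'$ outputs a random transcript with exactly the law of the transcript of $\Pi$;*

**b)** *for every measurable $B\subset\mathcal S_0$, the expected number of broadcasts from $B$ under $\Pi'$ is at most $2+2/\epsilon$ times that under $\Pi$.*

Proof: Use the private coins to split the sensors into independent *main* and *spare* processes, of densities $a$ and $\epsilon a$. Suppose that $j-1$ rounds of $\Pi$ have been simulated, and let $C_j$ be its next call. Let $\sigma_j(x)$ be the area of the section of $C_1\cup\dots\cup C_j$ at $x$, and put $\Delta=\sigma_j-\sigma_{j-1}$. The protocol $\Pi'$ peels both processes to
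$$\tau_j(x)=\min\{\sigma_j(x)/\epsilon,\ 1/2\}.$$

The part of $C_j$ where $\min\{p,1-p\}\le\tau_j(x)$ is answered by the main sensors in it, all of which have now spoken. Split the rest of $C_j$ into $C^+$, where $f(p)\ge1$, and $C^-$, where $f(p)<1$. We answer these two sets using spare sensors.

Only locations with $\tau_j(x)<1/2$ and $\Delta(x)>0$ matter. At such a location the two bands
$$J^+=(\tau_{j-1},\tau_j],\qquad J^-=[1-\tau_j,1-\tau_{j-1})$$
each have length $\Delta(x)/\epsilon$. Let $c^\pm(x)$ be the average of $f$ over $J^\pm$. The positions of the spare sensors with $p\in J^\pm$ form a Poisson process. Its intensity is $a\Delta(x)$ on $\mathcal S_0$ and $a\Delta(x)c^\pm(x)$ on $\mathcal S_1$.

Because $f$ is nonincreasing, $1\le f(p)\le c^+(x)$ on $C^+$ and $c^-(x)\le f(p)<1$ on $C^-$. Hence, with $0/0=0$,
$$s(x,p)=\frac{f(p)-1}{c^\pm(x)-1}\in[0,1]\qquad\text{on }C^\pm .$$

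Give each spare sensor in $J^\pm$ a new pair $(p,\xi)$, drawn from the density $s(x,p)/\Delta(x)$ on the section of $C^\pm$ at its position. This density has mass at most one, since the section has area at most $\Delta(x)$. With the remaining probability, delete the sensor. Finally, add an independent Poisson process of intensity $a(1-s)$ on $C^\pm$, drawn from the seed.

The result is a Poisson process on $C^\pm$ with intensity
$$as+a(1-s)=a\ \text{ over }\mathcal S_0,\qquad asc^\pm+a(1-s)=af(p)\ \text{ over }\mathcal S_1 .$$
These are the intensities that $\Pi$ would see, and the construction did not use $\mathcal S_1$.

It remains to check independence. The simulated past uses only main sensors in $C_1\cup\dots\cup C_{j-1}$ and spare sensors with $\min\{p,1-p\}\le\tau_{j-1}(x)$. The three sets used in round $j$ are determined by this past, and are disjoint from those and from each other. Apply (P) to the exploration that reveals only the sensors used. The three answers are then conditionally independent Poisson processes, and (a) follows by induction.

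By (P), the expected number of broadcasts from $B$ under $\Pi'$ is
$$(1+\epsilon)a\,E\int_B2\tau_T(x)\,dx\le(2+2/\epsilon)\,a\,E\int_B\sigma_T(x)\,dx .$$
By (a) and (P), $aE\int_B\sigma_T\,dx$ is the corresponding number under $\Pi$. ∎

**Remark:** Since the whole transcript is reproduced, so is the law of every output. The theorem therefore applies to FDR, miss rate, localization error and any other criterion at once. The proof works separately at each $x$, so the pair $(G_0,G_1)$ may also vary with location in a known way.

**Example:** Both ends are needed. Let $f=1/(1-\eta)$ on $[0,1-\eta]$ and $f=0$ elsewhere, with $\eta$ small and $a\ge\eta^{-3}$. One $p$ value above $1-\eta$ proves that a given footprint is empty, and peeling finds one after about two broadcasts. A rule that calls only small $p$ values gains Kullback–Leibler divergence about $\eta^2/2$ per broadcast. It needs order $\eta^{-2}$ broadcasts to reach small error probabilities.

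## 4 FDR Control and Communication Cost

### 4.1 The Cost of Clearing One Footprint

Consider a Poisson process on $[0,1]$ with intensity $a$ under $H_0$ and $af$ under $H_1$. For $t\le1/2$, let $\mathcal F_t$ be generated by an independent seed and the points in $[0,t]\cup[1-t,1]$.

A *clearing rule* is a stopping time $\tau\in[0,1/2]$ for this filtration. Stopping before $1/2$ declares the footprint empty. Define
$$v(a,\beta)=\inf\{\,2E_{H_0}\tau:\ \Pr\nolimits_{H_1}\{\tau<1/2\}\le\beta\,\}.$$
This is the least expected fraction of the sensors in an empty footprint that must speak.

Let $A(t;a,\beta)$ be the smallest false alarm probability of an $\mathcal F_t$-measurable test with miss probability at most $\beta$. Thus $A(1/2;a,\beta)$ describes the centralized test. The quantity $v$ can be estimated from these Neyman–Pearson curves.

**Proposition 4.1** *For every integer $J\ge1$,*
$$2\int_0^{1/2}A(t;a,\beta)\,dt\ \le\ v(a,\beta)\ \le\ 2^{-J}+4\int_0^{1/2}A(t;a,\beta/J)\,dt .$$

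Proof: For $t<1/2$, the event $\{\tau>t\}$ is an $\mathcal F_t$-measurable test with miss probability at most $\beta$. Integrating its false alarm probability gives the left side.

For the right side, put $t_j=2^{j-J-1}$. Stop at the first $t_j$ with $0\le j<J$ at which the best test with miss probability $\beta/J$ accepts $H_0$. If there is none, stop at $1/2$. Then $E_{H_0}\tau\le t_0+\sum_{j<J}t_jA(t_j;a,\beta/J)$. Since $A$ is nonincreasing in $t$, we have $t_jA(t_j)\le2\int_{t_j/2}^{t_j}A$. ∎

The following theorem makes no assumption on $G_0$ and $G_1$ beyond those of Section 2.

**Theorem 4.2** *Let $n\ge200k$ and $0<\epsilon\le1/2$.*

**a)** *We have*
$$N^*\ge\frac\epsilon2\Big[m\,v\big((1+\epsilon)a,\ \beta+2\gamma\big)-150\,m_1\Big].$$
*Moreover, $N^*=\infty$ unless $A(1/2;a,\beta+2\gamma)\le100k/n$.*

**b)** *If $A\big(1/2;(1-\epsilon)a,\beta/6\big)\le\epsilon^2\gamma k/(32n)$, then*
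$$N^*\le\frac{60}{\epsilon^2}\Big[m\,v\big((1-\epsilon)a,\ \beta/6\big)+m_1\Big].$$
*This bound is attained by a peeling protocol with $\lceil\log_2n\rceil+1$ rounds that does not use $k$.*

The hypothesis of (b) is the necessary condition in (a) with a margin. Up to the slack shown, a cost of order $m_1$ is therefore possible exactly when $v$ is at most of order $k/n$, the covered fraction of the field.

Proof of (a): Take a reliable protocol of cost $N$ and the experiment of Lemma 2.1. Include in the seed $\Theta'$, $\theta$ and all sensors outside $B(\theta,r)$. Their joint law is the same under $P_0$ and $P_1$. Regard the position of a sensor inside $B(\theta,r)$ as part of its coin.

We now have a protocol on a one-point field of mass one, and $\mathcal E$ is a test of $H_0$ against $H_1$. Since $50k/n'\le100k/n$, Lemma 2.1 gives the necessary condition. It also shows that this protocol has at most $N/n'$ expected broadcasts under $H_0$.

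Apply Theorem 3.2. We obtain a peeling protocol at density $(1+\epsilon)a$ that performs the same test, with
$$2E_{H_0}\tau_T\le\frac{2N}{\epsilon an'}.$$
The coins of its speakers can be drawn from the seed. So $\tau_T$ is a stopping time for $(\mathcal F_t)$, and the outcome of the test is known at that time.

Let $\tau=1/2$ on $\mathcal E$ and $\tau=\tau_T$ otherwise. This clearing rule has miss probability at most $\beta+2\gamma$, so
$$v\big((1+\epsilon)a,\beta+2\gamma\big)\le\frac{2N}{\epsilon an'}+\frac{50k}{n'} .$$
Multiply by $an'=m-100m_1$ and use $v\le1$. ∎

### 4.2 Distributed Detection of Objects

Place a square lattice on the torus with $\lceil2\sqrt n/(\epsilon r)\rceil$ points per side. A *window* is a disc of area $1-\epsilon$ centered at a lattice point. There are $M\le16n/\epsilon^2$ windows. Since $1-\sqrt{1-\epsilon}\ge\epsilon/2$, every footprint contains a window centered within $r/2$ of its object. Two windows *conflict* if their centers are at most $4r$ apart. In particular, a window conflicts with itself.

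**Reporting Rule:** Given a value $\pi_W$ for each window $W$, let $K$ be the largest $j\ge0$ for which there are $j$ pairwise non-conflicting windows with $\pi_W\le\gamma j/M$. Report the centers of one such family of size $K$.

**Lemma 4.3** *Suppose that each $\pi_W$ depends only on the sensors in $W$ and an independent seed of its own. Suppose also that $\Pr\{\pi_W\le u\}\le u$ for all $u$ whenever $W\subset\mathcal S_0$. Then $FDR\le\gamma$ for every configuration. If in addition $\Pr\{\pi_W>\gamma k/(2M)\}\le\beta/3$ whenever $W\subset\mathcal S_1$, then the rule is reliable.*

Proof: A reported window that meets $\mathcal S_1$ has an object within $2r$ of its center. Different reports have different such objects. So $V$ is at most the number of reported windows contained in $\mathcal S_0$.

Fix $W\subset\mathcal S_0$. Let $K_W$ be the largest $j\ge1$ for which there are $j-1$ pairwise non-conflicting windows, none conflicting with $W$, with values at most $\gamma j/M$. Then $K_W$ is independent of $\pi_W$.

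If $W$ is reported, then $K_W\ge K$, and so $\pi_W\le\gamma K_W/M$. Adding $W$ to the family that defines $K_W$ gives $K\ge K_W$. Therefore
$$E\left\{\frac{I\{W\text{ reported}\}}{\max(K,1)}\right\}\le E\left\{\frac{I\{\pi_W\le\gamma K_W/M\}}{K_W}\right\}\le\frac\gamma M .$$
Summing over $W$ bounds the FDR.

Now take a separated configuration of $k$ objects. In each footprint choose a window centered within $r/2$ of the object. Call the object *good* if this window has value at most $\gamma k/(2M)$. The number $Z$ of other objects has mean at most $\beta k/3$.

Suppose $Z\le k/2$. The windows of the good objects show that $K\ge k/2$. Each of them conflicts with a reported window, since otherwise it could be added to the family. Every good object thus has a report within $5r$, and these reports are distinct by separation. The miss rate is therefore at most $E\{Z/k\}+\Pr\{Z>k/2\}\le\beta$. ∎

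**Distributed Algorithm:** Choose a clearing rule for density $(1-\epsilon)a$ with miss probability at most $\beta/6$ and $2E_{H_0}\tau\le v+1/n$, where $v=v((1-\epsilon)a,\beta/6)$. Let $\tau_W$ be this rule applied to the sensors of $W$, with an independent seed. Put $J=\lceil\log_2n\rceil$ and $t_j=2^{j-J-1}$.

1. For $j=0,\dots,J$, every window that is not yet cleared calls its sensors with $\min\{p,1-p\}\le t_j$. It is then cleared if $\tau_W\le t_j$ and $\tau_W<1/2$.
2. A cleared window gets $\pi_W=1$. Every other window has heard all its sensors, and gets the randomized $p$ value of the likelihood ratio test on them.
3. Apply the reporting rule.

To decide whether to speak, a sensor needs only the seed and the broadcasts made within distance $2r$ of it.

Proof of Theorem 4.2(b): Consider a window inside $\mathcal S_1$. It is cleared with probability at most $\beta/6$. By hypothesis, its likelihood ratio test at level $\gamma k/(2M)$ misses with probability at most $\beta/6$. So Lemma 4.3 applies.

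Windows that meet $\mathcal S_1$ lie within $3r$ of an object. Together they contain at most $9m_1$ sensors in expectation. Any other window stops at a threshold of at most $t_0+2\tau_W$, and so calls at most $a(2v+3/n)$ sensors in expectation. The total is at most $16\epsilon^{-2}(2mv+3a)+9m_1$, which implies the bound. ∎

## 5 The Gaussian Sensing Model

Let $G_0=N(0,1)$ and $G_1=N(\mu,1)$ with $\mu>0$. Write $Q$ for the standard normal tail function, so that $F(t)=Q(Q^{-1}(t)-\mu)$. Define
$$D(t)=F(t)-t-t\log\frac{F(t)}t .$$
Then $aD(t)$ is the Kullback–Leibler divergence from $H_0$ to $H_1$ of the number of sensors in a footprint with $p\le t$.

**Theorem 5.1** *Consider a sequence of problems with $\gamma=\beta=\delta\to0$ and $k/n\to0$. Put $b=\log(1/\delta)$ and assume*
$$b=o\big(a\min\{\mu^2,1\}\big),\qquad \mu^2=O\big(\log(a/b)\big).\tag{1}$$
*Let $t_*$ be the smallest solution of $aD(t)=b$.*

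**a)** *$N^*\ge(1-o(1))\,mt_*$. This remains true if the sensor positions are public, and for any deterministic placement of $m=an$ sensors.*

**b)** *If $\liminf a\mu^2/\log(n/k)>2$, then $N^*\le(1+o(1))\,mt_*+9m_1$.*

**c)** *If $\limsup a\mu^2/\log(n/k)<2$, then eventually no protocol is reliable, whatever its cost.*

Proof: See appendix.

The protocol in (b) calls only small $p$ values and uses only their counts until its last round. Outside the neighborhoods of the objects, its first round accounts for the leading term of the cost. The corollary below evaluates that term.

**Corollary 5.2** *Let $\gamma=\beta=\delta\to0$ and $b=\log(1/\delta)$.*

**a)** *Suppose that $L=\log(n/k)\to\infty$ and $a\mu^2=\lambda L$ for a fixed $\lambda>2$. If $\mu^2\log L\to0$ and $b=o(L)$, then*
$$N^*\sim\frac{m\,b}{\lambda L\log(L/b)}\qquad\text{and}\qquad N^*/m_1\to\infty .$$

**b)** *If (1) holds and $\mu$ is bounded away from zero, then $t_*\sim Q\big(\mu+Q^{-1}(b/a)\big)$.*

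**c)** *Let $m\to\infty$, $a=m^\rho$, $k=m^{\kappa+o(1)}$, $\mu^2=2s\log m$ and $b=m^{o(1)}$. Here $\rho,s>0$ and $\kappa\ge0$ are fixed, with $\rho+\kappa<1$. Then*
$$N^*+m_1=m^{\max\{1-(\sqrt\rho+\sqrt s)^2,\ \rho+\kappa\}+o(1)} .$$
*In particular, $N^*=O(m_1)$ if $\sqrt s>\sqrt{1-\rho-\kappa}-\sqrt\rho$, and $N^*/m_1\to\infty$ if the reverse strict inequality holds.*

Proof: See appendix.

Part (a) gives the price of working near the centralized limit. Weak sensors can do so with a vanishing fraction of them speaking, but that fraction decays only logarithmically in $n/k$. Part (c) shows what is lost by insisting on a cost of order $m_1$. When $2\rho+\kappa<1$, such a cost requires $\mu^2$ of order $\log m$. A centralized detector succeeds with $\mu^2$ smaller by a factor of order $a$.

**Remark:** We have not treated the non-ideal sensing model of [8] or unknown distributions. Theorems 3.2 and 4.2(a) rely on the positions being unknown in advance. We count broadcasts, not bits or computation, and we do not determine the cost below the order of $m_1$.

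## 6 Appendix

**Notation.** Put $\psi(x)=x-1-\log x$. For $y>0$ and $0\le s\le1$, the power series gives
$$\psi(e^y)\ge y^2/2,\qquad \psi(e^{-y})\le\psi(e^y),\qquad \psi(e^{sy})\le s^2\psi(e^y).$$
Also,
$$1\le\frac d{dy}\log\psi(e^y)=1+\frac y{\psi(e^y)}\le1+\frac2y.\tag{2}$$

The normal hazard function $h=-(\log Q)'$ satisfies $0<h'<1$, and $u\le h(u)\le u+1$ for $u\ge0$. We parametrize $t=Q(z)$ with $z=w+\mu$, so that $F(t)=Q(w)$. For $w\ge0$,
$$D(t)=t\,\psi(e^y),\qquad y=\int_w^zh\ \ge\ \mu w+\mu^2/2=\mu z-\mu^2/2 .\tag{3}$$
Starred symbols refer to $t_*$.

Let $I(q)$ be the supremum of $\int_C\psi(f(p))\,dp\,d\xi$ over sets $C\subset[0,1]^2$ of area at most $q$. This is the integral of a decreasing rearrangement, so $I$ is increasing and concave. We have $I(0)=0$ and $I(1)=\mu^2/2$.

**Lemma 6.1** *Assume (1) and $b\to\infty$.*

**i)** *If $w\ge w'\ge2$, then $D(t')\ge e^{(w^2-w'^2)/4}D(t)$.*

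**ii)** *$w_*\to\infty$ and $\mu=O(w_*)$.*

**iii)** *There is $c>0$ such that eventually $D(t')\ge(t'/t)^cD(t)$ whenever $t_*/2\le t\le2t_*$ and $t\le t'\le Q(\mu+2)$.*

**iv)** *$I(t)\le(1+o(1))D(t)$ uniformly on $[t_*/2,2t_*]$. If $\mu$ is bounded away from zero, then also $D(t)\sim F(t)$ there.*

Proof: (i) By (2) and (3), for $w\ge2$,
$$\frac{d\log D}{dw}\le-h(z)+\Big(1+\frac2y\Big)\big(h(z)-h(w)\big)\le-w+\frac{2\mu}y\le-w+\frac2w\le-\frac w2 .$$
Integrating gives the claim.

(ii) We have $D=Q(w)\{1-(1+y)e^{-y}\}$ with $y\ge\mu w$. For each fixed $w\ge2$, this is at least a constant times $\min\{\mu^2,1\}$. Also $D\to0$ as $t\to0$. By (1) and (i), $t_*$ exists eventually and $w_*\to\infty$.

When $\mu\ge1$, the same formula gives $Q(w_*)=O(b/a)$. Hence $\log(a/b)=O(w_*^2)$, and (1) gives $\mu=O(w_*)$.

(iii) By (i), $\log(D(t')/D(t))\ge w(w-w')/4$. On the other hand, $\log(t'/t)\le(w+\mu+1)(w-w')$. On $[t_*/2,2t_*]$ we have $w=w_*+o(1)$, so (ii) gives the claim.

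(iv) Under $H_0$, $\log f(p)=\mu Z-\mu^2/2$ with $Z$ standard normal. Define $z'$ by $2Q(z')=t$. Since $h(u)\ge u$, we have $z\le z'\le z+1/z$. For the same reason, given $|Z|>z'$, the variable $|Z|$ is stochastically smaller than $z+X/z$, where $X-1$ is standard exponential. By passing to subsequences, it suffices to treat two cases.

Suppose first that $\mu\to0$. Put $y_0=\mu z-\mu^2/2\le y$ and $Y=\mu X/z+\mu^2$. By (2),
$$I(t)\le t\,E\,\psi(e^{y_0+Y})\le D(t)\,E\{(1+Y/y_0)^2e^Y\}.$$
The last expectation tends to one by dominated convergence, since $z\to\infty$.

Suppose next that $\mu$ is bounded away from zero. Then $y\ge\mu z/2\to\infty$, so $D(t)\sim F(t)$. From $\psi(x)\le x+|\log x|$ we get
$$I(t)\le F(t)+O(t\mu z)=F(t)\{1+O(ye^{-y})\}.$$
This proves (iv). ∎

**Proof of Theorem 5.1(a)** We allow the positions to be public, and we include them, together with $\Theta'$ and $\theta$, in the transcript. The proof of Lemma 2.1 applies to any deployment. Let $N$ be the cost of a reliable protocol, and let $\mathrm{KL}$ be the divergence from $P_0$ to $P_1$ of its transcript. Applying data processing to the event $\mathcal E$ gives
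$$\mathrm{KL}\ge(1-50k/n')\log\frac1{3\delta}-\log2=(1-o(1))\,b.\tag{4}$$

*Step 1: reduction to single sensors.* A transcript imposes a separate condition on the pair $(p_i,\xi_i)$ of each sensor. These pairs are therefore conditionally independent given the transcript. It follows that the likelihood ratio of the transcript is $\prod_i\Lambda_i$, taken over the sensors in $B(\theta,r)$, where
$$\Lambda_i=E_0\{f(p_i)\mid\text{transcript}\}.$$

For a sensor outside the footprints of $\Theta'$, the variable $\Lambda_i$ does not depend on $\theta$. It has mean one given the positions of the sensors and objects. In the expectation we may therefore replace $-\log\Lambda_i$ by $\psi(\Lambda_i)$. Averaging over $\theta$ by Lemma 2.1,
$$\mathrm{KL}\le\frac1{n'}E_0\sum_i\psi(\Lambda_i),$$
where the sum now runs over all sensors outside the footprints of $\Theta'$.

Fix everything except $(p_i,\xi_i)$. Let $C_i$ be the set of values of this pair for which sensor $i$ eventually speaks, and let $q_i$ be its area. Then $E_0\sum_iq_i\le N$.

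The transcript is the same for all values outside $C_i$. By Jensen's inequality, $\psi(\Lambda_i)$ can be replaced in the bound by $\Psi(C_i)$, where for a set $C$ of area $q$,
$$\Psi(C)=\int_C\psi(f)+(1-q)\,\psi\Big(1-\frac1{1-q}\int_C(f-1)\Big)\le\frac{\mu^2}2 .$$
The second term is the information carried by silence. It is read as zero when $q=1$.

*Step 2: silence adds little.* We claim that for each $\eta\in(0,1)$, eventually every $C$ satisfies
$$\Psi(C)\le(1+\eta)I(q)+\eta\,\frac{bq}{at_*}.\tag{5}$$
Fix $u>0$ with $8Q(u)\le\eta$.

Suppose that $q\le Q(\mu+u)$. Then both $q$ and $\int_Cf$ are at most $Q(u)\le1/8$. We use $\psi(1+x)\le x^2$ for $x\ge-1/2$, the Cauchy–Schwarz inequality, and $(\sqrt f-1)^2\le\psi(f)$. These bound the silence term by
$$2\Big(\int_C(f-1)\Big)^2\le2\int_C(\sqrt f-1)^2\int_C(\sqrt f+1)^2\le8Q(u)\,I(q).$$

Suppose instead that $q>Q(\mu+u)$. The bound $h(x)\le x+1$ gives $q\ge Q(u)e^{-\mu(u+1)-\mu^2/2}$. By (3) and the left inequality of (2),
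$$\frac{bq}{at_*}=q\,\psi(e^{y_*})\ge Q(u)\,\psi\big(e^{\mu(w_*-u-1)}\big)\ge Q(u)\,\frac{\mu^2(w_*-u-1)^2}2 .$$
Since $w_*\to\infty$, this eventually exceeds $\mu^2/(2\eta)$. This proves (5).

*Step 3: conclusion.* The expected number of terms in the sum is at most $m$. By (5) and the concavity of $I$,
$$\mathrm{KL}\le\frac m{n'}\Big[(1+\eta)I(N/m)+\eta\,\frac{bN}{amt_*}\Big].$$
Suppose that $N\le(1-\zeta)mt_*$ along a subsequence, for some $\zeta\in(0,1/2)$. We have $m/n'\sim a$, so Lemma 6.1(iii) and (iv) give
$$\mathrm{KL}\le(1+o(1))\big[(1+\eta)(1-\zeta)^c+\eta\big]\,b .$$
For small $\eta$ this contradicts (4). ∎

**Proof of Theorem 5.1(b)** Fix a small $\epsilon$. Use the windows of Section 4.2, and put $a'=(1-\epsilon)a$. With $c$ from Lemma 6.1, define
$$t_0=\Big(\frac{1+\epsilon}{(1-\epsilon)^2}\Big)^{1/c}t_*\le2t_*,\qquad t_j=2^jt_0,\qquad g_j=a'D(t_j).$$
Let $J$ be the last index with $t_J\le Q(\mu+2)$. By Lemma 6.1(iii),
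$$(1-\epsilon)g_j\ge(1+\epsilon)\,2^{cj}\,b\qquad(0\le j\le J).\tag{6}$$

*The protocol.* In round $j=0,\dots,J$, each uncleared window calls its sensors with $p\le t_j$. Their number is Poisson, with mean $a't_j$ under $H_0$ and $a'F(t_j)$ under $H_1$. Let $\Lambda^{(j)}$ be the likelihood ratio of this count. The window is cleared if $\log\Lambda^{(j)}<-(1-\epsilon)g_j$.

After round $J$, the remaining windows call all their sensors. They get $\pi_W=\min\{1,1/\Lambda\}$, where $\Lambda=\prod f(p_i)$ over the sensors of $W$. Cleared windows get $\pi_W=1$. We then apply the reporting rule. By Markov's inequality, the FDR hypothesis of Lemma 4.3 holds.

*Misses.* Under $H_1$, the test in round $j$ clears a window with probability at most $e^{-(1-\epsilon)g_j}$. By (6), these probabilities sum to $o(\delta)$.

Put $x=\log(2M/(\delta k))$. By hypothesis and (1), $x\le(1-\epsilon)^4a\mu^2/2$ eventually, provided $\epsilon$ is small enough. With $s=\epsilon/\max\{\mu^2,1\}$, the Chernoff bound gives
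$$\Pr\nolimits_{H_1}\{\log\Lambda<x\}\le\exp\Big\{sx-a'\big(1-e^{-s(1-s)\mu^2/2}\big)\Big\}\le\exp\Big\{sx-(1-\epsilon)^3\frac{sa\mu^2}2\Big\}.$$
The last exponent is at most $-\tfrac12\epsilon^2(1-\epsilon)^3a\min\{\mu^2,1\}$. By (1), this probability is also $o(\delta)$. Lemma 4.3 now shows that the protocol is eventually reliable.

*Cost.* Let $y_j=\log(F(t_j)/t_j)$. For $0\le s\le1$,
$$\log E_{H_0}(\Lambda^{(j)})^s=-a't_j\big[s\psi(e^{y_j})-\psi(e^{sy_j})\big]\le-s(1-s)g_j .$$
Take $s=\epsilon/2$. A window in $\mathcal S_0$ then survives round $j$ with probability at most $e^{-\epsilon^2g_j/4}$. The cost is therefore at most
$$9m_1+mt_0+\frac{16m}{\epsilon^2}\Big[\sum_{j<J}2^{j+1}t_0\,e^{-\epsilon^2g_j/4}+e^{-\epsilon^2g_J/4}\Big].$$

The sum is $o(t_0)$, by (6) and $b\to\infty$. For the last term, $2t_J>Q(\mu+2)$ implies $w_J\le3$. Lemma 6.1(i) then gives $g_J\ge g_0e^{(w_0^2-9)/4}$. By Lemma 6.1(ii), $w_0\to\infty$ and $\log(1/t_0)=O(w_0^2)$. So the last term is also $o(t_0)$.

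The cost is thus at most $(1+o(1))mt_0+9m_1$. Finally, $t_0/t_*\to1$ as $\epsilon\to0$. ∎

**Proof of Theorem 5.1(c)** The divergence from $P_1$ to $P_0$ of all the data is $a\mu^2/2$. By Lemma 2.1 and data processing, a reliable protocol forces
$$\frac{a\mu^2}2\ge(1-3\delta)\log\frac{n'}{50k}-\log2=(1-o(1))\log\frac nk .$$
This contradicts the hypothesis. ∎

**Proof of Corollary 5.2** (a) Condition (1) holds. For fixed $u>0$, take $t=ub/(\lambda L\log(L/b))$. Then
$$z^2\sim2\log(1/t)\sim2\log(L/b),$$
so $\mu z\to0$ and $y\sim\mu z$. Hence $aD(t)\sim at\mu^2z^2/2\sim ub$.

By Lemma 6.1(i), $D$ is increasing in this range, so $t_*\sim b/(\lambda L\log(L/b))$. Also $m_1/m=e^{-L}=o(t_*)$. Now apply Theorem 5.1.

(b) By Lemma 6.1(iii) and (iv), for each small $\zeta>0$ we eventually have
$$F((1-\zeta)t_*)<b/a<F((1+\zeta)t_*).$$
Thus $t_*\sim F^{-1}(b/a)$, which is the stated expression.

(c) Condition (1) and the hypothesis of Theorem 5.1(b) hold. Moreover,
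$$\mu+Q^{-1}(b/a)=(\sqrt s+\sqrt\rho+o(1))\sqrt{2\log m}.$$
Part (b) gives $t_*=m^{-(\sqrt\rho+\sqrt s)^2+o(1)}$, and Theorem 5.1 gives the result. ∎
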